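\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\C}{\mathbb{C}}
\newcommand{\la}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\wt}{\widetilde}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\krat}{\kappa_{\mathrm{rat}}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\theoremstyle{definition}
\newtheorem{deff}[theo]{Definition}
\newtheorem{rem}[theo]{Remark}
\newtheorem{example}[theo]{Example}

\title{The Size of Linearizations of Nonlinear Eigenvalue Problems:\\ Block Full Rank Pencils from Algebraic Curves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

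\begin{abstract}
Nonlinear eigenvalue problems are commonly solved by approximating their scalar nonlinearities by rational functions and linearizing the result. We ask how large the pencil must be for accuracy $\eps$, when the nonlinearities are holomorphic near a compact target set that is connected and has interior points and connected complement. Among constructions that are affine in the $n\times n$ coefficient matrices, the smallest size is $kn$, where $k$ is the least degree of an algebraic curve with a branch that approximates the nonlinearities. It is attained by a block full rank pencil. We prove that $k=o(\log(1/\eps))$ for all such nonlinearities. For $s$ real delays or $s$ real powers of $\la$ satisfying a weak Diophantine condition, $k$ has exact order $(\log(1/\eps)/\log\log(1/\eps))^{s/(s+1)}$, whereas rational approximation needs exponent at least $1$. In the worst case over $n$ and the coefficients, no pencil of any kind improves this order. The same exponent occurs almost surely for random power series on a disc. The price of the reduction is that the pencils can have additional eigenvalues in the target set, which are screened by a residual test. We show that this price is unavoidable for affine constructions.
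\end{abstract}

\noindent\textbf{AMS subject classifications.} 65F15, 65H17, 15A22, 15A54, 41A25, 14H50

\section{Introduction}

A nonlinear eigenvalue problem (NLEP) asks for the points of a target set $\Omega\subset\C$ at which a holomorphic $n\times n$ matrix is singular \cite{GT}. In many applications, such as delay equations and models with fractional damping, this matrix has the split form
\begin{equation}\label{eq:split}
F_g(\la)=A_0+\la A_1+\sum_{i=1}^s g_i(\la)A_{i+1},
\end{equation}
with large constant matrices $A_i$ and a few scalar functions $g=(g_1,\dots,g_s)$.

A standard method replaces $g$ by a rational approximant with error $\eps$ on $\Omega$, and then linearizes. The outcome is a pencil of size $kn$, where $k$ is essentially the degree of the approximant. Much work has gone into making $k$ small, by potential theory \cite{NLEIGS}, by variants of the AAA algorithm \cite{GNT,automatic} and, recently, by minimax approximation \cite{ZGZ}. Dopico, Marcaida, Quintana and Van Dooren \cite{local,BFR} identified the structure of the pencils in \cite{NLEIGS,automatic}: they are block full rank linearizations, valid in a subset of $\C$. Once the rational matrix is fixed, strongly minimal linearizations are known to minimize the rank of the leading coefficient \cite[Remark 2.12]{DQV}.

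All these results take the rational approximation step for granted. They do not say how large a linearization of the NLEP itself has to be. The structure in \cite{BFR} suggests that there is room for improvement. The compact rational Krylov (CORK) pencils \cite{CORK} studied in \cite[Section 4]{BFR} contain a block $K(\la)\otimes I_n$ in which $K(\la)$ has a one-dimensional kernel, but block full rank pencils allow kernels of any dimension $q$. We show that this freedom accommodates \emph{algebraic} approximants with $q$ sheets, and that it changes the order of growth of $k$.

Let $\kappa(\eps)$ be the least $k$ that can be reached by pencils of size $kn$ whose blocks are fixed combinations of $I_n$ and the $A_i$, and let $\krat(\eps)$ be the least $k$ when the approximant must be rational. Precise definitions, and the assumptions on $\Omega$, are given in Sections \ref{sec:prelim} and \ref{sec:curves}. Put $\ell=\log(1/\eps)$. Our results are the following.
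\begin{enumerate}
\item $\kappa(\eps)$ is the least degree of an algebraic curve in $\C^{s+1}$ that has a holomorphic branch within $\eps$ of $g$ on $\Omega$. It is attained by a block full rank pencil (Theorems \ref{th:construct} and \ref{th:optimal}).
\item For every $g$ holomorphic near $\Omega$, $\kappa(\eps)=o(\ell)$. No better rate is valid for all $g$ (Theorem \ref{th:all} and Proposition \ref{prop:slow}).
\item For $g_i=e^{-\tau_i\la}$ and for $g_i=\la^{\alpha_i}$, with real parameters satisfying a weak Diophantine condition,
\[
\kappa(\eps)\asymp(\ell/\log\ell)^{s/(s+1)},\qquad\text{while}\qquad \krat(\eps)\ge c\,\ell/\log\ell
\]
(Theorem \ref{th:exp}). For one nonzero delay the condition always holds, and the number of blocks drops to the order of its square root.
\item For random power series on a disc, almost surely $\kappa(\eps)=\ell^{s/(s+1)+o(1)}$ and $\krat(\eps)=\ell^{1+o(1)}$ (Theorem \ref{th:random}).
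\end{enumerate}
The lower bounds on $\kappa$ in the last two items do not depend on how the pencil is built. We exhibit coefficients, of a size $n$ depending on $\eps$, for which every $\eps$-perturbation of $F_g$ has so many eigenvalues in $\Omega$ that no smaller pencil can contain them.

The pencils also have eigenvalues that come from the other sheets of the curve, and some of these may lie in $\Omega$. A residual test deals with them (Remark \ref{rem:test}). Theorem \ref{th:optimal} shows that a construction which never produces such eigenvalues must use a rational approximant.

The closest earlier work on the matrix side is that of Ringh and Jarlebring \cite{RJ}, who linearize certain NLEPs with an exactly algebraic nonlinearity through two-parameter eigenvalue problems. Our pencils adapt the classical construction of determinantal representations from a line bundle without cohomology \cite{Beauville,ES}. On the approximation side, algebraic approximants of Hermite--Pad\'e type are an old idea \cite{Shafer}, and approximation of holomorphic maps by algebraic ones has a qualitative theory \cite{Bilski,Lempert}. Coman and Poletsky \cite{CP} determined how small a polynomial of given degree can be on the graph of $e^\la$. Smallness of a polynomial on the graph does not by itself give a holomorphic branch of its zero set that is comparably close, and producing such a branch is the main step below. To our knowledge, the four results above are new.

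Section \ref{sec:prelim} fixes the notation and proves two lemmas. Section \ref{sec:curves} constructs the pencils and proves their optimality. Arbitrary holomorphic functions are treated in Section \ref{sec:all}, and the sharp rates in Section \ref{sec:sharp}. Section \ref{sec:con} contains conclusions.

\section{Preliminaries}\label{sec:prelim}

Throughout, $s\ge1$ and $d=s+1$. The \emph{target set} $\Omega\subset\C$ is compact and connected, and it has nonempty interior and connected complement. A function is \emph{holomorphic near} $\Omega$ if it is holomorphic on a connected open set containing $\Omega$. The maps $g$ and $\wt g$ are always of this kind, with values in $\C^s$.

We use the maximum norm for vectors and the spectral norm for matrices. A subscript $\Omega$ indicates the supremum over $\Omega$. For a polynomial $P$, $\|P\|_1$ is the sum of the moduli of its coefficients. The letters $c$ and $C$ denote positive constants that never depend on $n$ or on the $A_i$, and $\asymp$ means equality up to such factors. For $w\in\C^d$ we write
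\[
\cA(w)=A_0+\sum_{i=1}^d w_iA_i,\qquad \|\cA\|=\sum_{i=0}^d\|A_i\| .
\]
Thus $F_g(\la)=\cA(\la,g(\la))$ and
\begin{equation}\label{eq:pert}
\|F_{\wt g}-F_g\|_\Omega\le\|\wt g-g\|_\Omega\,\|\cA\| .
\end{equation}
A square holomorphic matrix is \emph{regular} if its determinant is not identically zero. Its eigenvalues are counted with their multiplicities as zeros of the determinant.

The Zariski closure of a holomorphic image of a connected open set is irreducible, by the identity theorem. We say that $\wt g$ is \emph{algebraic of degree} $k$ if the Zariski closure $\cC\subset\C^d$ of its graph is a curve of degree $k$. The \emph{number of sheets} $q\le k$ is the number of points of $\cC$ with a given generic first coordinate. The map $\wt g$ is rational exactly when $q=1$. In that case each component is a quotient of polynomials of degree at most $k$.

We need block full rank pencils with one block column, that is, pencils $\left[\begin{smallmatrix}M(\la)\\K(\la)\end{smallmatrix}\right]$ in which $K(\la)$ has full row rank over $\C(\la)$. Let the columns of $N(\la)^T$ be a basis of the kernel of $K(\la)$ over $\C(\la)$. On any set where $K$ and $N$ are defined and have full row rank, the pencil is equivalent to $\diag(MN^T,I)$ through rational matrices invertible in that set \cite[Theorem 5.3]{local}. It is then called a \emph{block full rank linearization} of $MN^T$ \cite{BFR}.

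Our approximants will be found by solving polynomial systems with the following standard lemma.

\begin{lem}\label{lem:fix}
Let $W\subset\C$ be open. Let $\Phi(x,y)\in\C^d$ be holomorphic for $x\in W$ and $\|y\|<\delta$, with $\|\Phi\|\le\delta/4$. Then there is a holomorphic map $y:W\to\C^d$ with $y(x)=\Phi(x,y(x))$. Moreover, $I-\partial_y\Phi$ is invertible at every point $(x,y(x))$.
\end{lem}

\begin{proof}
By Cauchy's estimate, $\partial_y\Phi$ has induced norm at most $1/2$ for $\|y\|\le\delta/2$. So $\Phi(x,\cdot)$ is a contraction of that ball. The iterates starting from $0$ are holomorphic in $x$ and converge uniformly.
\end{proof}

A holomorphic map $\gamma:W\to\C^d$ on a connected open set $W\subset\C$ \emph{parametrizes} $g$ if $\gamma_1$ is injective, $\Omega\subset\gamma_1(W)$, and $\gamma=(\gamma_1,g\circ\gamma_1)$.

\begin{lem}\label{lem:degree}
Let $\gamma:W\to\C^d$ parametrize $g$. There are $\delta_0,C_0>0$ with the following property. Let $\cP=(\cP_1,\dots,\cP_d)$ be polynomials in $(u,w)\in\C\times\C^d$, where $\cP_i$ has degree at most $m_i$ in $u$ and total degree at most $t_i$ in $w$. Let $u(x)$ and $\wt\gamma(x)$ be holomorphic on $W$, with
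\[
\cP(u(x),\wt\gamma(x))=0,\qquad \|\wt\gamma(x)-\gamma(x)\|\le\delta\le\delta_0\qquad(x\in W).
\]
Assume that $\partial_w\cP$ is invertible at $(u(x),\wt\gamma(x))$ for some $x$. Then there is an algebraic $\wt g$ of degree at most $\sum_i m_i\prod_{j\ne i}t_j$ with $\|\wt g-g\|_\Omega\le C_0\delta$.
\end{lem}

\begin{proof}
After a change of parameter, $\gamma_1(x)=x$. Choose $\eta>0$ such that $W$ contains the closed $2\eta$-neighborhood of $\Omega$, and put $\delta_0=\eta/2$. If $\operatorname{dist}(\la,\Omega)<\eta$, Rouch\'e's theorem gives exactly one solution $x(\la)$ of $\wt\gamma_1(x)=\la$ in $|x-\la|<\eta$, and it is simple. It is therefore holomorphic in $\la$, and $|x(\la)-\la|\le\delta$. Write $\wt\gamma(x(\la))=(\la,\wt g(\la))$. Since $g'$ is bounded on the closed neighborhood, $\|\wt g-g\|_\Omega\le C_0\delta$.

The Zariski closure $\cC'$ of $\{(u(x),\wt\gamma(x))\}$ is irreducible and is not a point. It lies in $\{\cP=0\}$ and contains a point where $\partial_w\cP$ is invertible. Hence it is a curve, and near all but finitely many of its points it coincides with $\{\cP=0\}$. The closure of its projection to $\C^d$ is the curve $\cC$ of $\wt g$. A generic hyperplane meets $\cC$ in $\deg\cC$ points. These lift to isolated solutions of the system formed by $\cP$ and the equation of the hyperplane. By the multihomogeneous B\'ezout theorem \cite{MS}, the number of isolated solutions is at most the coefficient of $\alpha\beta^d$ in $\beta\prod_i(m_i\alpha+t_i\beta)$. This is the stated bound.
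\end{proof}

\section{Block full rank pencils from algebraic curves}\label{sec:curves}

In this section we show that a curve of degree $k$ yields pencils of size $kn$, and that nothing smaller is possible.

\subsection{Construction of the pencils}

\begin{theo}\label{th:construct}
Let $\wt g$ be algebraic of degree $k$, with curve $\cC$ and $q$ sheets. There are $q\times k$ pencils $M_0(\la),\dots,M_d(\la)$, a $(k-q)\times k$ pencil $K(\la)$ of full row rank, and a nonzero polynomial $\Delta(\la)$, all depending only on $\cC$, such that for every $\cA$ the $kn\times kn$ pencil
\begin{equation}\label{eq:pencil}
\cL(\la)=\begin{bmatrix}\sum_{i=0}^d M_i(\la)\otimes A_i\\[2pt] K(\la)\otimes I_n\end{bmatrix}
\end{equation}
has the following properties.
\begin{itemize}
\item[\rm(a)] For all but finitely many $\la$,
\[
\det\cL(\la)=\Delta(\la)^n\prod_{w\in\cC,\ w_1=\la}\det\cA(w).
\]
In particular, $\cL$ is regular if and only if $F_{\wt g}$ is regular.
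\item[\rm(b)] Near each $\la_0\in\Omega$ there are holomorphic vectors $a(\la)\in\C^q$ and $v(\la)\in\C^k\setminus\{0\}$, independent of $\cA$, with
\begin{equation}\label{eq:factor}
\cL(\la)\,(v(\la)\otimes I_n)=\begin{bmatrix}a(\la)\\0\end{bmatrix}\otimes F_{\wt g}(\la).
\end{equation}
If $F_{\wt g}$ is regular, each of its eigenvalues in $\Omega$ is an eigenvalue of $\cL$ with at least the same multiplicity.
\end{itemize}
\end{theo}

For $q=1$, \eqref{eq:pencil} has the form of a CORK pencil. In general, \eqref{eq:factor} shows that an eigenvector $z$ of $F_{\wt g}$ at $\la_0$ gives the eigenvector $v(\la_0)\otimes z$ of $\cL$.

\begin{proof}[Proof of Theorem \ref{th:construct}]
Let $X$ be the compact Riemann surface of $\cC$. Regard $w_0=1$, $w_1=\la$, $w_2,\dots,w_d$ as meromorphic functions on $X$. For a divisor $G$, let $\Gamma(G)$ be the space of meromorphic functions $\phi$ with $\operatorname{div}\phi\ge-G$. Let $E$ be the polar divisor of $\la$, and let $H\ge E$ be the pointwise maximum of the polar divisors of the $w_i$. Then $\deg E=q$. Since $H$ is cut out by the hyperplane at infinity, $\deg H=k$.

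Choose a divisor $D$ of degree $\operatorname{genus}(X)-1$ with $\Gamma(D)=0$. A general divisor class of that degree has this property \cite{ACGH}. By the Riemann--Roch theorem $D$ is nonspecial, hence so is every larger divisor, and
\begin{equation}\label{eq:RR}
\dim\Gamma(D+G)=\deg G\qquad\text{for all }G\ge0 .
\end{equation}
Let the column $a$ be a basis of $\Gamma(D+E)$, and extend it to a basis $v=\left[\begin{smallmatrix}a\\b\end{smallmatrix}\right]$ of $\Gamma(D+H)$. These columns have $q$ and $k$ entries.

We now use the base-point-free pencil trick \cite{ACGH}. The map
\[
\Gamma(D+H)^2\longrightarrow\Gamma(D+H+E),\qquad(\phi,\psi)\longmapsto\phi+\la\psi,
\]
has kernel $\{(-\la\psi,\psi):\psi\in\Gamma(D+H-E)\}$, of dimension $k-q$. Its image has dimension $k+q$, so it is onto by \eqref{eq:RR}. The entries of $w_ia$ lie in $\Gamma(D+H+E)$. We therefore obtain pencils $M_i$ from surjectivity, and a pencil $K$ from a basis of the kernel, such that
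\begin{equation}\label{eq:rel}
M_i(\la)v=w_i\,a\quad(0\le i\le d),\qquad K(\la)v=0 .
\end{equation}
For $\la_0\in\C$, a nontrivial combination of the rows of $K(\la_0)$ is the coordinate vector of a function $(\la_0-\la)\psi\ne0$. Thus $K(\la_0)$ has full row rank.

The entries of $a$ are linearly independent over $\C(\la)$. Otherwise $\sum_{j=0}^m\la^j\phi_j=0$ with $\phi_j\in\Gamma(D+E)$ and $\phi_m\ne0$. Reading $\phi_m=-\sum_{j<m}\la^{j-m}\phi_j$ at the points of $E$ gives $\phi_m\in\Gamma(D)=0$, a contradiction. The function field of $X$ has degree $q$ over $\C(\la)$, so $a$ is a basis of it.

Hence $v=N(\la)^Ta$ for a rational matrix $N=[\,I_q\ \ *\,]$, and $KN^T=0$. The columns of $N^T$ span the kernel of $K$. Consequently the last $k-q$ columns of $K$ form a regular pencil. Let $\Delta$ be its determinant, with $\Delta=1$ if $k=q$. Where $\Delta\ne0$, the pencil $\cL$ is a block full rank linearization of
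\[
\mathcal R(\la)=\sum_{i=0}^d G_i(\la)\otimes A_i,\qquad G_i=M_iN^T,
\]
and taking a Schur complement gives $\det\cL=\Delta^n\det\mathcal R$.

By \eqref{eq:rel}, $G_i(\la)a=w_ia$. A basis of a separable field extension has nonzero discriminant. So, for all but finitely many $\la$, the values of $a$ at the $q$ points over $\la$ form an invertible matrix. This matrix diagonalizes all the $G_i(\la)$, and the formula in (a) follows. On the irreducible curve $\cC$, the polynomial $\det\cA$ either vanishes identically or has finitely many zeros. The second case occurs exactly when $F_{\wt g}$ is regular. This proves (a).

For (b), restrict $v$ to the graph of $\wt g$, where it becomes a nonzero meromorphic function of $\la$. Multiply it by a power of $\la-\la_0$ so that it is holomorphic and nonzero at $\la_0$. Its subvector $a$ is then holomorphic too, and \eqref{eq:rel} gives \eqref{eq:factor}. Complete $v$ to a holomorphic matrix $V$ that is invertible near $\la_0$. By \eqref{eq:factor}, $\cL(V\otimes I_n)$ is a holomorphic matrix times $\diag(F_{\wt g},I)$. Hence $\det F_{\wt g}$ divides $\det\cL$ near $\la_0$.
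\end{proof}

\begin{rem}\label{rem:test}
Suppose that $\|\wt g-g\|_\Omega\le\eps$. Among the eigenvalues $\la_0\in\Omega$ of $\cL$, keep those with $\sigma_{\min}(F_g(\la_0))\le\eps\|\cA\|$. By \eqref{eq:pert}, no eigenvalue of $F_{\wt g}$ in $\Omega$ is lost. Each value that is kept is an exact eigenvalue of \eqref{eq:split} after a perturbation of $A_0$ of norm at most $\eps\|\cA\|$.
\end{rem}

\begin{rem}
If $\cA(w)$ is a matrix polynomial of total degree $e$, the same proof, with $eH$ in place of $H$ and monomials in place of the $w_i$, gives pencils of size $ekn$. Thus the upper bounds of this paper hold, up to the factor $e$, for the form $Q(\la)+\sum_i(C_i-\la D_i)g_i(\la)$ used in \cite{BFR,automatic}, where $Q$ is a polynomial matrix.
\end{rem}

\begin{example}
The function
\[
\wt g(\la)=4\la-8+3\sqrt{9-6\la+2\la^2}=e^\la-\la^5/270+O(\la^6)
\]
is algebraic with $k=q=2$. It is an eigenvalue of the $2\times2$ matrix in
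\[
\cL(\la)=I_2\otimes(A_0+\la A_1)+\begin{bmatrix}1+\la&3\la\\3\la&7\la-17\end{bmatrix}\otimes A_2 .
\]
A rational function with $k=2$ has type $(2,1)$, and its error is at best of order $\la^4$.
\end{example}

\subsection{Optimality of the construction}

\begin{deff}\label{def:scheme}
A \emph{linearization scheme of order} $k$ for $\wt g$ consists of $k\times k$ pencils $T,T_0,\dots,T_d$ with the following property. For every $n$ and every $\cA$ such that $F_{\wt g}$ is regular, the pencil
\[
T(\la)\otimes I_n+\sum_{i=0}^dT_i(\la)\otimes A_i
\]
is regular, and it has each eigenvalue of $F_{\wt g}$ in $\Omega$ as an eigenvalue with at least the same multiplicity. The scheme is \emph{exact} if these pencils never have any other eigenvalue in $\Omega$.

We let $\kappa(\eps)$ be the least order of a scheme for some $\wt g$ with $\|\wt g-g\|_\Omega\le\eps$. We let $\krat(\eps)$ be the least order when $\wt g$ is required to be rational.
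\end{deff}

The untrimmed CORK pencils of \cite{automatic} are of this form, and so is \eqref{eq:pencil}. No block structure is imposed in the definition, and $\wt g$ is not assumed to be algebraic.

\begin{theo}\label{th:optimal}
A map $\wt g$ has a scheme of order at most $k$ if and only if it is algebraic of degree at most $k$. If it has an exact scheme, then it is rational.
\end{theo}

\begin{proof}
Sufficiency is Theorem \ref{th:construct}. Conversely, apply a scheme of order $k$ with $n=1$. The polynomial
\[
\chi(\la,\alpha)=\det\Big(T(\la)+\sum_i\alpha_iT_i(\la)\Big),\qquad\alpha\in\C^{d+1},
\]
is nonzero and has degree at most $k$ in $\la$. Write $\alpha(w)=\alpha_0+\sum_{i\ge1}\alpha_iw_i$, and consider the algebraic set
\[
Z=\{w\in\C^d:\ \chi(w_1,\alpha)=0\text{ for all }\alpha\text{ with }\alpha(w)=0\}.
\]
Let $w=(\la_0,\wt g(\la_0))$ with $\la_0\in\Omega$. The hyperplane $\{\alpha:\alpha(w)=0\}$ contains the regular problem $\la-\la_0$, so the regular problems are dense in it. Hence $w\in Z$. Since $\Omega$ has interior points, $Z$ contains the Zariski closure $\cC$ of the graph of $\wt g$.

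Distinct points of $Z$ with first coordinate $\la$ give nonproportional linear factors of $\chi(\la,\cdot)$, and this polynomial is nonzero for all but finitely many $\la$. Therefore $\cC$ is a curve. A generic hyperplane $\alpha(w)=0$ meets it in $\deg\cC$ distinct points. These have distinct first coordinates, because the pairs of distinct points of $\cC$ with equal first coordinate form a family of dimension at most one, and each pair imposes two conditions on $\alpha$. All these first coordinates are roots of $\chi(\cdot,\alpha)\not\equiv0$. Thus $\deg\cC\le k$.

If $\wt g$ is not rational, then over a generic $\la_0\in\Omega$ the curve has a point $w'$ different from $w=(\la_0,\wt g(\la_0))$. Choose $\alpha$ with $\alpha(w')=0\ne\alpha(w)$. Then $\la_0$ is an eigenvalue of the pencil but not of $F_{\wt g}$, so the scheme is not exact.
\end{proof}

From now on we use Theorem \ref{th:optimal} without comment: $\kappa(\eps)$ is the least degree of an algebraic $\eps$-approximant of $g$.

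\section{Sublogarithmic order for all holomorphic nonlinearities}\label{sec:all}

Polynomial approximation gives $\kappa(\eps)=O(\log(1/\eps))$. The next theorem shows that this order is never the true one.

\begin{theo}\label{th:all}
For every $g$ holomorphic near $\Omega$, $\ \kappa(\eps)/\log(1/\eps)\to0$ as $\eps\to0$.
\end{theo}

The idea is to divide the graph into the fibers of a polynomial $u=\omega(\la)$ of high degree. Each fiber has many points, yet it is locally cut out by equations of low degree. We then approximate the dependence of these equations on $u$.

\begin{proof}[Proof of Theorem \ref{th:all}]
Let $g$ be holomorphic on a bounded connected open set $\mathcal O\supset\Omega$, and put $\gamma(x)=(x,g(x))$. Let $V$ be the Zariski closure of $\gamma(\mathcal O)$, and let $r\ge1$ be its dimension. Fix polynomials $p_1,\dots,p_{d-r}$ that vanish on $V$ and have independent gradients at a smooth point of $V$. Their gradients are independent at $\gamma(x)$ for all $x$ outside a discrete subset of $\mathcal O$. By Hilbert's lemniscate theorem \cite[Theorem 5.5.8]{Ransford}, there is a polynomial $\omega_0$ with $|\omega_0|<1/2$ on $\Omega$ and $|\omega_0|>2$ outside $\mathcal O$.

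\smallskip\noindent\emph{Step 1: the fibers.}
Fix $j\ge2$, and put $N=j\deg\omega_0$ and $t=\lceil(r!\,N)^{1/r}\rceil$. Some $r$ components of $\gamma$ are algebraically independent. So the functions $P\circ\gamma$ with $\deg P<t$ span a space of dimension at least $\binom{t-1+r}{r}\ge N$. Hence, for all $(x_1,\dots,x_N)$ outside a proper analytic subset of $\mathcal O^N$, there are polynomials $b_1,\dots,b_N$ of degree less than $t$ with
\[
b_l(\gamma(x_{l'}))=\delta_{ll'},
\]
and the gradients of the $p_i$ are independent at every $\gamma(x_l)$. Perturbing $\omega_0^j$ slightly, we obtain a polynomial $\omega$ of degree $N$ whose zeros $x_l$ have these properties, with $|\omega|<2^{-j}$ on $\Omega$ and $|\omega|>1$ outside $\mathcal O$. Let $W$ be the component of $\{|\omega|<2^{-j}\}$ that contains $\Omega$. By the minimum modulus principle it contains a zero of $\omega$, say $x_1$.

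\smallskip\noindent\emph{Step 2: equations for the fibers.}
Insert
\[
\frac1{\zeta-x}=\frac{\omega(\zeta)-\omega(x)}{\zeta-x}\cdot\frac1{\omega(\zeta)-\omega(x)}
\]
into Cauchy's formula over $|\omega(\zeta)|=1$. This writes any $f$ holomorphic on $\mathcal O$ as $f(x)=\sum_{i<N}f_i(\omega(x))x^i$ on $\{|\omega|<1\}$, with each $f_i$ holomorphic in the unit disc. For the functions $b_l\circ\gamma$, these coefficients form an $N\times N$ matrix $S(u)$. Evaluation at the zeros of $\omega$ shows that $S(0)$ is the inverse of a Vandermonde matrix. So $\sigma=\det S$ satisfies $\sigma(0)\ne0$.

By Cramer's rule, applied to the expansion of $f=\gamma_i\cdot(b_1\circ\gamma)$, there are functions $c_{il}$ holomorphic in the unit disc such that
\[
Q_i(u,w)=\sigma(u)\,w_i\,b_1(w)-\sum_{l=1}^Nc_{il}(u)\,b_l(w)\qquad(1\le i\le d)
\]
vanishes at $(\omega(x),\gamma(x))$ whenever $|\omega(x)|<1$. Taking $x=x_l$ determines $c_{il}(0)$ and gives
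\[
Q_i(0,w)=\sigma(0)\,(w_i-\gamma_i(x_1))\,b_1(w).
\]
The gradient of $Q_i$ in $w$ at $(0,\gamma(x_1))$ is thus $\sigma(0)$ times the $i$th unit vector. We can therefore add $r$ of the $Q_i$ to $p_1,\dots,p_{d-r}$ to obtain a system $\cP(u,w)$ of $d$ equations such that
\[
\mathcal D(x)=\partial_w\cP(\omega(x),\gamma(x)),\qquad J(x)=\det\mathcal D(x)
\]
satisfy $J(x_1)\ne0$. Then $J$ has finitely many zeros in $\overline W$. Choose a nonzero polynomial $\chi$ such that $\chi(\omega(x))/J(x)^2$ is holomorphic near $\overline W$.

\smallskip\noindent\emph{Step 3: truncation.}
Each coefficient of $\cP$, as a polynomial in $w$, can be written as $e_1(u)+\chi(u)e_2(u)$, where $e_1$ is a polynomial of degree less than $\deg\chi$ and $e_2$ is holomorphic in the unit disc. Replace each $e_2$ by its Taylor polynomial of degree $m-1$, and call the resulting polynomial system $\cP^{(m)}$. The equations $p_i$ are left unchanged. With $\eta=2^{1-j}$, Cauchy's estimate on $|u|=1/2$ gives
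\[
\cP^{(m)}(\omega(x),w)=\cP(\omega(x),w)+J(x)^2\,\mathcal E_m(x,w).
\]
Here $\mathcal E_m$ has degree at most $t$ in $w$, with coefficients that are holomorphic and uniformly $O(\eta^m)$ on $W$. In this step the constants may depend on $j$, but not on $m$.

As in Tougeron's implicit function theorem \cite{Tougeron}, substitute $w=\gamma(x)+J(x)y$. Taylor expansion gives $\cP=J\mathcal Dy+J^2\mathcal S(x,y)$, where $\mathcal S$ is holomorphic and $\|\mathcal S\|\le C\|y\|^2$ for $\|y\|\le1$. Since $\mathcal D\adj\mathcal D=JI$, the system $\cP^{(m)}$ vanishes at $(\omega(x),w)$ if
\[
y=-\adj\mathcal D(x)\,\big[\mathcal S(x,y)+\mathcal E_m(x,\gamma(x)+J(x)y)\big].
\]
The right side has norm at most $C_1(\|y\|^2+\eta^m)$. For large $m$, Lemma \ref{lem:fix} applies with $\delta=8C_1\eta^m$. It gives a holomorphic solution $\wt\gamma=\gamma+Jy$ with $\|\wt\gamma-\gamma\|=O(\eta^m)$ on $W$. At $x_1$, the determinant of $\partial_w\cP^{(m)}$ along this solution tends to $J(x_1)\ne0$. By Lemma \ref{lem:degree},
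\[
\kappa(C\eta^m)\le r\,(m+\deg\chi)\,t^{r-1}\prod_i\deg p_i
\]
for all large $m$. As $\kappa$ is monotone,
\[
\limsup_{\eps\to0}\frac{\kappa(\eps)}{\log(1/\eps)}\le\frac{r\,t^{r-1}\prod_i\deg p_i}{(j-1)\log2}.
\]
Since $t=O(j^{1/r})$, the right side tends to $0$ as $j\to\infty$.
\end{proof}

Without further assumptions on $g$, the theorem cannot be improved.

\begin{prop}\label{prop:slow}
Let $s=1$ and $\Omega=\{|\la|\le1/4\}$, and let $\psi(\eps)\to0$ as $\eps\to0$. There is a $g$ holomorphic in the unit disc with $\kappa(\eps)\ge\psi(\eps)\log(1/\eps)$ along a sequence $\eps\to0$.
\end{prop}

\begin{proof}
Take $g=\sum_j\la^{m_j}$ with $1\le m_1<m_2<\cdots$, and $\eps_j=4^{-m_j}/2$. If $\|\wt g-g\|_\Omega\le\eps_j$, then $\wt g-\sum_{i<j}\la^{m_i}$ has exactly $m_j$ zeros in $\Omega$, by Rouch\'e's theorem. These are intersections of the curve of $\wt g$ with a curve of degree $m_{j-1}$. B\'ezout's theorem gives
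\[
\kappa(\eps_j)\ge m_j/m_{j-1}\ge\log(1/\eps_j)/(3m_{j-1}).
\]
Now choose each $m_j$ so large that $\psi(\eps_j)\le1/(3m_{j-1})$.
\end{proof}

\section{Sharp sizes for delays, fractional powers and random functions}\label{sec:sharp}

To obtain lower bounds that apply to arbitrary pencils, we count the eigenvalues that survive all small perturbations.

\begin{deff}
Let $\nu(\eps)$ be the supremum of the ratios $m/n$ for which some $n\times n$ coefficients $\cA$ have the following property: every matrix $\widehat F$ holomorphic near $\Omega$ with $\|\widehat F-F_g\|_\Omega\le\eps\|\cA\|$ is regular and has at least $m$ eigenvalues in $\Omega$.
\end{deff}

For such coefficients, a regular pencil whose spectrum contains the eigenvalues in $\Omega$ of one of these $\widehat F$, with multiplicities, has size at least $m$. This holds however the pencil was obtained. In particular, by \eqref{eq:pert},
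\[
\nu(\eps)\le\kappa(\eps)\le\krat(\eps).
\]
All three quantities are nonincreasing in $\eps$.

\subsection{An interpolation criterion}

Let $\gamma$ be a holomorphic map from a disc $|x|<R_*\le\infty$ to $\C^d$, and fix $0<r<r_1<R_*$. Assume that $\gamma$ parametrizes $g$ on a connected open set $W\subset\{|x|<r\}$, that $0\in W$, and that $\gamma_1(0)$ is an interior point of $\Omega$. A single interpolation property then yields both bounds.

\begin{prop}\label{prop:crit}
Suppose that for each $N$ in an infinite set of positive integers there are an integer $t\ge1$, a radius $R\in[r_1,R_*)$, and polynomials $U_0,\dots,U_{N-1}$ on $\C^d$ of degree at most $t$, such that
\begin{equation}\label{eq:interp}
U_j(\gamma(x))=(x/R)^j+O(x^N)\qquad(x\to0).
\end{equation}
Put
\[
\theta=(r/R)^N,\qquad B=(t+1)^{dt}\Big(2+\max_{|x|\le R}\|\gamma(x)\|\Big)^t\Big(1+\max_j\|U_j\|_1\Big),
\]
and assume that $B=\theta^{-o(1)}$ as $N\to\infty$. Then, for all large $N$ in the set,
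\[
c\,N/t\le\nu(\theta)\le\kappa(\theta)\le d\,(2t)^s .
\]
\end{prop}

\begin{proof}
We have $N=\theta^{-o(1)}$ because $R\ge r_1$. Also $C^t=\theta^{-o(1)}$ for each fixed $C\ge1$, because $B\ge2^t$.

\smallskip\noindent\emph{Upper bound.}
We approximate the Cauchy kernel by a polynomial in $\gamma$, and then square the error. For $|\zeta|=R$ put
\[
V_\zeta(w)=\sum_{j<N}R^j\zeta^{-j-1}U_j(w),\qquad Q_\zeta(x,w)=1-(\zeta-x)V_\zeta(w).
\]
For $|x|\le R$ and $\|y\|\le1$ we have $|Q_\zeta(x,\gamma(x)+y)|\le3NB$. By \eqref{eq:interp}, $Q_\zeta(x,\gamma(x))=O(x^N)$. The Schwarz lemma, applied first in $x$ and then in $y$, gives
\begin{equation}\label{eq:Q}
|Q_\zeta(x,\gamma(x)+y)|\le3NB\theta+6NB\|y\|\le9NB\theta\qquad(|x|\le r,\ \|y\|<\theta).
\end{equation}
Define
\[
G(x,w)=\frac1{2\pi\ii}\int_{|\zeta|=R}\gamma(\zeta)\,\frac{1-Q_\zeta(x,w)^2}{\zeta-x}\,d\zeta .
\]
The quotient in the integrand equals $2V_\zeta(w)-(\zeta-x)V_\zeta(w)^2$. So $G$ is a polynomial map of degree at most $1$ in $x$ and at most $2t$ in $w$. By Cauchy's formula and \eqref{eq:Q}, for $|x|\le r$ and $\|y\|<\theta$,
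\[
\|G(x,\gamma(x)+y)-\gamma(x)\|\le\frac{R}{R-r}\,B\,(9NB\theta)^2=\theta^{2-o(1)} .
\]
Apply Lemma \ref{lem:fix} to $\Phi(x,y)=G(x,\gamma(x)+y)-\gamma(x)$ with $\delta=\theta$. We obtain a holomorphic $\wt\gamma$ on $W$ with $\wt\gamma=G(x,\wt\gamma)$ and $\|\wt\gamma-\gamma\|\le\theta^{2-o(1)}$, along which $I-\partial_wG$ is invertible. Lemma \ref{lem:degree}, with $u(x)=x$ and $\cP=w-G(u,w)$, gives $\kappa(\theta)\le d(2t)^{d-1}$.

\smallskip\noindent\emph{Lower bound.}
Choose $\rho\in(0,r)$ such that the disc $|x|\le\rho$ lies in $W$ and is mapped into $\Omega$ by $\gamma_1$. Put
\[
M=\lfloor c_0N\rfloor,\qquad c_0=\frac{\log(r_1/r)}{2\log(r_1/\rho)},\qquad P=U_M .
\]
Since $R\ge r_1$, we have $(\rho/R)^M\ge\theta^{1/2}$. By the Schwarz lemma, $|P(\gamma(x))-(x/R)^M|\le2B\theta$ on $|x|=\rho$. Hence, for large $N$, $P\circ\gamma$ has exactly $M$ zeros in $|x|<\rho$, and
\begin{equation}\label{eq:Plow}
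|P(\gamma(x))|\ge\theta^{1/2}/2\qquad(|x|=\rho).
\end{equation}

We take a matrix $t$th root of $P$ by the generalized Clifford algebra construction \cite{Childs,HUB}. The polynomial $P$ has $\mu\le(t+1)^d$ terms. Write the $l$th term, with coefficient $c_l$, as a product of $t$ factors $c_l^{1/t}w_i$, where $0\le i\le d$ and $w_0=1$. Let $Y_l(w)$ be the $t\times t$ cyclic shift with these factors as weights, so that $Y_l^t$ is the $l$th term times $I$. Let $\xi=e^{2\pi\ii/t}$ and $Z=\diag(1,\xi,\dots,\xi^{t-1})$, so that $ZY_l=\xi Y_lZ$. The matrices
\[
X_l=Z^{\otimes(l-1)}\otimes Y_l\otimes I_t^{\otimes(\mu-l)}
\]
satisfy $X_{l'}X_l=\xi X_lX_{l'}$ for $l<l'$. The intermediate Gaussian binomial coefficients of order $t$ vanish at $\xi$, so $(\sum_lX_l)^t=\sum_lX_l^t$. Thus $\cA(w)=\sum_lX_l(w)$ is affine in $w$, has size $n=t^\mu$, and satisfies
\[
\cA(w)^t=P(w)I_n,\qquad\|\cA\|^t\le\big((d+1)(t+1)^d\big)^t\|P\|_1\le(d+1)^tB .
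\]

Since $(\det\cA)^t=P^n$, the matrix $F_g$ has $nM/t$ eigenvalues in $\gamma_1(\{|x|<\rho\})$. On the boundary of this set $F_g^{-1}=F_g^{\,t-1}/P$, and \eqref{eq:Plow} gives
\[
\theta\,\|\cA\|\,\|F_g^{-1}\|\le C^tB\,\theta^{1/2}<1
\]
for large $N$. If $\|\widehat F-F_g\|_\Omega\le\theta\|\cA\|$, every matrix on the segment from $F_g$ to $\widehat F$ is therefore invertible on that boundary. By the argument principle, $\widehat F$ also has $nM/t$ eigenvalues inside. Hence $\nu(\theta)\ge M/t$.
\end{proof}

\subsection{Delays and fractional powers}

We call $\tau\in\mathbb R^p$ \emph{weakly Diophantine} if there is a constant $C$ with
\[
|b\cdot\tau|\ge e^{-C\|b\|}\qquad\text{for all }b\in\mathbb Z^p\setminus\{0\}.
\]
For $p=1$ this only says that $\tau\ne0$. For any $p$ it holds for almost every $\tau$, by the Borel--Cantelli lemma. By Liouville's inequality, it also holds whenever the entries are algebraic and linearly independent over $\mathbb Q$.

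\begin{theo}\label{th:exp}
Assume that one of the following holds.
\begin{itemize}
\item[\rm(a)] $g_i(\la)=e^{-\tau_i\la}$, and $(\tau_1,\dots,\tau_s)$ is weakly Diophantine.
\item[\rm(b)] $g_i(\la)=\la^{\alpha_i}$, $\Omega\cap(-\infty,0]=\emptyset$, and $(1,\alpha_1,\dots,\alpha_s)$ is weakly Diophantine.
\end{itemize}
Then, as $\ell=\log(1/\eps)\to\infty$,
\[
\nu(\eps)\asymp\kappa(\eps)\asymp\Big(\frac{\ell}{\log\ell}\Big)^{s/(s+1)},\qquad\krat(\eps)\ge c\,\frac{\ell}{\log\ell}.
\]
The constants depend only on $g$ and $\Omega$.
\end{theo}

Some arithmetic condition is needed. For instance, $\kappa$ is bounded if all the $\alpha_i$ are rational.

\begin{proof}[Proof of Theorem \ref{th:exp}]
Fix an interior point $\la_0$ of $\Omega$. Parametrize $g$ by $\la=\la_0+x$ in case (a), and by $\la=\la_0e^x$ in case (b). Then $\gamma$ is entire. Up to an invertible affine change of each coordinate, it equals
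\[
(x,e^{\varphi_1x},\dots,e^{\varphi_px})\quad\text{in case (a)},\qquad(e^{\varphi_1x},\dots,e^{\varphi_px})\quad\text{in case (b)}.
\]
Here $\varphi=-\tau$ and $p=s$ in case (a), and $\varphi=(1,\alpha)$ and $p=d$ in case (b). The affine change alters $\|U\|_1$ by a factor at most $C^{\deg U}$, so we may work in these coordinates.

Let $h$ be a large integer. Put $\mu=h$ in case (a) and $\mu=1$ in case (b), and set
\[
\Lambda=\{a\cdot\varphi:\ a\in\{0,\dots,h-1\}^p\},\qquad\Pi(y)=\prod_{\beta\in\Lambda}(y-\beta)^\mu .
\]
The degree of $\Pi$ is $N=h^d$. We take $t=dh$ and $R=N/h=h^s$.

For $0\le j<N$, let $\Pi_j$ be the polynomial part of $\Pi(y)/y^{j+1}$. Following Hermite, put
\begin{equation}\label{eq:Ej}
E_j(x)=\frac1{2\pi\ii}\oint e^{xy}\,\frac{\Pi_j(y)}{\Pi(y)}\,dy,
\end{equation}
where the contour surrounds $\Lambda$. At infinity, $\Pi_j/\Pi=y^{-j-1}+O(y^{-N-1})$. Hence $E_j(x)=x^j/j!+O(x^N)$. By the Diophantine condition, the points of $\Lambda$ are at least $2\delta$ apart, with $\delta=e^{-Ch}/2$. The residue theorem gives
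\begin{equation}\label{eq:res}
E_j(x)=\sum_{\beta\in\Lambda}\sum_{i<\mu}\frac{x^ie^{\beta x}}{i!}\cdot\frac1{2\pi\ii}\int_{|y-\beta|=\delta}(y-\beta)^i\,\frac{\Pi_j(y)}{\Pi(y)}\,dy .
\end{equation}
Each $x^ie^{\beta x}$ is a monomial of degree at most $t$ in the coordinates of $\gamma$.

Let $y$ lie on one of these small circles. The set $\Lambda$ is a disjoint union of $h^{p-1}$ arithmetic progressions of length $h$ and step $\varphi_1$. Let $d_0\le\dots\le d_{h-1}$ be the distances from $y$ to the points of one progression. Then $d_0\ge\delta$. Moreover $d_i\ge i|\varphi_1|/2$, because two of the $i+1$ nearest points are at least $i|\varphi_1|$ apart. Thus
\[
\prod_id_i\ge\delta\,(h-1)!\,(|\varphi_1|/2)^{h-1}\ge(ch)^h,\qquad\text{and so}\qquad|\Pi(y)|\ge(ch)^N .
\]
Since $y$ and the roots of $\Pi$ are $O(h)$, we also have $|\Pi_j(y)|\le2^N(Ch)^{N-j-1}$. The coefficients in \eqref{eq:res} are therefore at most $C^Nh^{-j}$ in modulus.

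Let $U_j$ be the polynomial that represents $j!\,R^{-j}E_j$ through \eqref{eq:res}. It satisfies \eqref{eq:interp}. Because $j!\le N^j=(hR)^j$, we have $\|U_j\|_1\le C^N$. Also $\|\gamma\|\le e^{CR}$ on $|x|\le R$, and $tR=dN$. Hence $B=e^{O(N)}$, whereas
\[
\log(1/\theta)=N\log(R/r)\sim s\,h^d\log h .
\]
Proposition \ref{prop:crit} gives $ch^s\le\nu(\theta)\le\kappa(\theta)\le Ch^s$. Place a given $\eps$ between the values of $\theta$ for two consecutive $h$. Then $h^d\asymp\ell/\log\ell$, and monotonicity proves the first assertion.

For the second assertion, suppose that $\|g_1-p_1/q_1\|_\Omega\le\eps$, where $p_1,q_1$ are polynomials of degree at most $k$, $k\ge2$, and $\|q_1\|_1=1$. The function
\[
f(x)=q_1(\gamma_1(x))\,\gamma_2(x)-p_1(\gamma_1(x)),
\]
with $\gamma$ in the original coordinates, is at most $C^k\eps$ on a fixed disc about $0$. So its derivatives at $0$ of order at most $2k+1$ are bounded by $e^{Ck\log k}\eps$. It solves the linear differential equation with characteristic polynomial
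\[
y^{k+1}(y+\tau_1)^{k+1}\quad\text{in case (a)},\qquad\prod_{i=0}^k(y-i)(y-i-\alpha_1)\quad\text{in case (b)}.
\]
Use this polynomial as $\Pi$ in \eqref{eq:Ej}. By uniqueness of solutions, $f=\sum_{j\le2k+1}f^{(j)}(0)E_j$. The distinct roots of $\Pi$ are now $O(k)$ in modulus and are separated by a fixed constant. So \eqref{eq:res} bounds the coefficients of the $E_j$ by $e^{Ck\log k}$. All the coefficients of the exponential polynomial $f$ are then at most $e^{Ck\log k}\eps$. One of them is at least $C^{-k}$, because $\|q_1\|_1=1$. Hence $\ell\le Ck\log k$.
\end{proof}

\subsection{Random holomorphic functions}

The exponent $s/(s+1)$ does not depend on the special structure of exponentials.

\begin{theo}\label{th:random}
Let $\Omega=\{|\la|\le\rho\}$ with $0<\rho<1$. Let $g_i(\la)=\sum_{j\ge0}\xi_{ij}\la^j$, where the $\xi_{ij}$ are independent and uniformly distributed in the unit disc. Almost surely, as $\ell=\log(1/\eps)\to\infty$,
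\[
\nu(\eps)=\ell^{s/(s+1)+o(1)},\qquad\kappa(\eps)=\ell^{s/(s+1)+o(1)},\qquad\krat(\eps)=\ell^{1+o(1)} .
\]
\end{theo}

We first bound the small singular values of the random matrices that appear in the proof.

\begin{lem}\label{lem:sv}
Let $S$ be an $N\times N$ matrix whose entries are polynomials in the $\xi_{ij}$, with integer coefficients and degree at most $m$. Suppose that $\det S$ is not the zero polynomial, and that $\|S\|\le L$ always, where $L\ge1$. Then its singular values satisfy
\[
\mathbb E\sum_i\log^+(1/\sigma_i)\le N(m/2+\log L).
\]
\end{lem}

\begin{proof}
If $\xi$ is uniform in the unit disc, then $\mathbb E\log|\xi-z|\ge\mathbb E\log|\xi|=-1/2$ for all $z\in\C$. Factor $\det S$ as a polynomial in one variable, and repeat the argument with its leading coefficient. The process ends with a nonzero integer, so $\mathbb E\log|\det S|\ge-mN/2$. Finally, $\sum_i\log^+(1/\sigma_i)\le N\log L-\log|\det S|$.
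\end{proof}

\begin{proof}[Proof of Theorem \ref{th:random}]
Take $\gamma(x)=(x,g(x))$, $\rho<r<r_1<1$ and $W=\{|x|<r\}$. Let $h$ run through the powers of $2$, and put
\[
N=h^d,\qquad\sigma=e^{-N/\log N},\qquad b=\lfloor h\log^4N\rfloor,\qquad t=dh+b .
\]

\smallskip\noindent\emph{Step 1: interpolation fails in few directions.}
Let $S$ be the $N\times N$ matrix whose columns contain the first $N$ Taylor coefficients of the monomials $\gamma^a$, for $a\in\{0,\dots,h-1\}^d$. For $g_i=x^{h^i}$ it is a permutation matrix, so $\det S\not\equiv0$. Its entries have degree at most $sh$ and modulus at most $N^{sh}$. By Lemma \ref{lem:sv}, the expected number of singular values below $\sigma$ is $O(h\log^2N)$. The probability that there are more than $b$ of them is $O(1/\log^2N)$, which is summable over the powers of $2$. So, almost surely, there are at most $b$ of them for all large $h$.

\smallskip\noindent\emph{Step 2: powers of $x$ supply the missing directions.}
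Let $\phi$ be a linear functional on $\C[x]/(x^N)$ such that $|\phi(\gamma^a)|\le1$ for all monomials of degree at most $t$. Put $\phi_m=\phi(x^m)$ for $m\ge0$, and $\phi_m=0$ for $m<0$. We claim that
\begin{equation}\label{eq:claim}
\max_m|\phi_m|\le L:=(2(N+b))^b\sqrt N/\sigma .
\end{equation}

For $0\le i\le b$, consider the row $\phi^{(i)}=(\phi_{m+i})_{0\le m<N}$. The entries of $\phi^{(i)}S$ are the numbers $\phi(x^i\gamma^a)$, which have modulus at most $1$. Some combination $\psi=\sum_ic_i\phi^{(i)}$ with $\sum_i|c_i|=1$ annihilates the left singular vectors of the $b$ smallest singular values of $S$. Then $\sigma\|\psi\|_2\le\|\psi S\|_2\le\sqrt N$. Thus
\[
\Big|\sum_{i=0}^bc_i\phi_{m+i}\Big|\le\sqrt N/\sigma
\]
for all $m\ge0$. This also holds for $m<0$, because $|\phi_0|,\dots,|\phi_{b-1}|\le1$.

These sums are the coefficients of the product of the polynomials $\sum_m\phi_mz^m$ and $\sum_ic_iz^{b-i}$. The second polynomial is a constant times at most $b$ factors of the form $z-\beta$ or $1-\beta z$, with $|\beta|\le1$. The constant has modulus at least $2^{-b}$, since $\sum_i|c_i|=1$. Exact division of a polynomial of degree less than $N+b$ by one such factor increases its largest coefficient by a factor at most $N+b$. This proves \eqref{eq:claim}.

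\smallskip\noindent\emph{Step 3: the bounds for $\nu$ and $\kappa$.}
By \eqref{eq:claim} and the Hahn--Banach theorem, each $x^j$ with $j<N$ is congruent modulo $x^N$ to some $U\circ\gamma$ with $\deg U\le t$ and $\|U\|_1\le L$. Take $R=1-1/N$. Then $R^{-j}\le e$ for $j<N$, and $\|\gamma\|\le N$ on $|x|\le R$. Since $d\ge2$, we have $t\log N=o(N)$ and $L=e^{o(N)}$. So \eqref{eq:interp} holds with $B=e^{o(N)}$, while $\log(1/\theta)\asymp N$. Proposition \ref{prop:crit} and monotonicity give
\[
c\,\ell^{s/(s+1)}(\log\ell)^{-4}\le\nu(\eps)\le\kappa(\eps)\le C\,\ell^{s/(s+1)}(\log\ell)^{4s}
\]
for all small $\eps$.

\smallskip\noindent\emph{Step 4: rational approximants.}
Taylor polynomials give $\krat(\eps)=O(\ell)$. For the converse, let $k$ be a power of $2$, and apply Lemma \ref{lem:sv} to $S_k=(\xi_{1,k+1+i-j})_{i,j=0}^k$. As in Step 1, almost surely $\log\|S_k^{-1}\|\le k\log^3k$ for all large $k$.

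Suppose that $\|g_1-p_1/q_1\|_\Omega\le\eps$, with degrees at most $k$ and $\|q_1\|_1=1$. The Taylor coefficients of $q_1g_1-p_1$ of orders $k+1,\dots,2k+1$ are at most $\rho^{-2k-1}\eps$ in modulus. They form the product of $S_k$ with the coefficient vector of $q_1$. Hence $\ell\le k\log^3k+O(k)$, and so $\krat(\eps)\ge c\,\ell/\log^3\ell$.
\end{proof}

\section{Conclusions}\label{sec:con}

The smallest order of a linearization scheme for a split NLEP is the least degree of an approximating algebraic curve, and block full rank pencils attain it. Rational approximation is the case of one sheet. Allowing several sheets makes the order $o(\log(1/\eps))$ for every nonlinearity holomorphic near the target set. For weakly Diophantine delays and fractional powers, and for random power series, it lowers the exponent from $1$ to $s/(s+1)$. In these cases the number of eigenvalues shows that no pencil can achieve a smaller exponent in the worst case.

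These results concern size, and they are asymptotic. The matrices used for the lower bound on $\nu$ are very large. We have not studied how to compute the curves and pencils stably in floating point arithmetic. Nor have we compared the cost of Krylov methods, for which a shifted solve with \eqref{eq:pencil} involves $q$ matrices of size $n$ instead of one. An algorithm in the style of AAA that produces curves of nearly minimal degree would be the natural next step.

\end{document}
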